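# How Reliable Must an Oracle Be? A Sharp Threshold for Gaussian Model Selection

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — On observe un vecteur gaussien isotrope de variance connue, dont la moyenne est estimée par $M$ estimateurs quelconques, tous calculés sur cette même observation. On suppose que l'un d'eux au moins est proche de la moyenne, sauf avec probabilité $\delta$. Nous construisons une règle de sélection aussi précise, à un facteur constant et à un terme logarithmique près, sauf avec une probabilité de l'ordre de $\sqrt{M\delta}\,(M/\delta)^{\varepsilon}$. Les deux exposants $1/2$ sont optimaux.

**ABSTRACT.** — A Gaussian vector with known covariance $\sigma^2I$ is observed, and $M$ arbitrary estimators of its mean are computed from it. Suppose that, except with probability $\delta$, at least one of them lies within distance $r$ of the mean. Which one may change with the data. For given $\delta$ and $\varepsilon\in(0,1]$, we construct a rule which selects an estimator within distance $C\varepsilon^{-1}(r+\sigma\sqrt{\log(2M/\delta)})$, except with probability $C_\varepsilon\sqrt{M\delta}\,(M/\delta)^{\varepsilon}$. It needs neither $r$ nor further observations, and the constants are free of the dimension. Both exponents in $\sqrt{M\delta}$ are optimal, already for least squares on finite models. Thus the critical failure probability of an oracle is $1/M$, up to a factor $M^{o(1)}$. For countable collections, $1/M$ is replaced by the usual weights $e^{-x_m}$. We also show that, for fixed $M$, a given bound on a moment of order $q$ of the oracle's loss yields a dimension-free quadratic risk bound if $q>4$, and in general none if $q<4$.

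## 1. Introduction

The aim of model selection, as set out by Massart [14, Section 1.1.2], is to perform almost as well as an oracle who knows the best estimator in a collection. Since the oracle's performance is hard to evaluate, the theorems of [14] compare the selected estimator with an upper bound for it. Concentration inequalities make the bound for model $m$ valid outside an event of probability of order $e^{-x_m}$, and summability of these numbers allows all models to be treated at once.

One may ask whether this is only a method of proof, or whether it describes the problem itself. Suppose that we know nothing about the estimators: they come with no dimension, entropy, convexity or smoothness. Is concentration of the actual loss enough to mimic the oracle, and how much of it is needed? We answer this question for Gaussian noise. The level $e^{-x_m}$ turns out to be critical, in the sense that any larger exponent suffices and no smaller one does.

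### 1.1. The framework

One observes
$$Y=s+\sigma\xi ,$$
where $s\in\mathbb R^d$ is unknown, $\sigma>0$ is known and $\xi$ is a standard Gaussian vector. We write $\mathbb P_s$ for the law of $Y$ and $\|\cdot\|$ for the Euclidean norm. This includes Gaussian regression on a fixed design.

Let $(\hat s_m)_{m\in\mathcal M}$, with $\mathcal M\subset\mathbb N$, be arbitrary Borel maps from $\mathbb R^d$ to itself. Let the weights $x_m$ satisfy
$$\sum_{m\in\mathcal M}e^{-x_m}\le 1. \tag{1}$$
For $x\ge0$, define the loss of the oracle by
$$L_x(s,y)=\min\{\|\hat s_m(y)-s\| : x_m\le x\},\qquad \min\emptyset=\infty .$$
This oracle chooses after seeing both $s$ and the data. It can be accurate even if each estimator is usually wrong.

Given $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, Theorem 3.1 provides a rule $\hat m(Y)$ with the following property. For all $s,r,x$ such that
$$\mathbb P_s[L_x(s,Y)>r]\le c_\varepsilon\,\alpha^{2+\varepsilon}e^{-(1+\varepsilon)x},$$
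one has, with probability at least $1-\alpha$,
$$\|\hat s_{\hat m}-s\|\le C_\varepsilon\Big(r+\sigma\sqrt{x+\log(2/\alpha)}\Big).$$
Theorem 4.1 shows that the exponent of $\alpha$ cannot be taken below $2$, nor that of $e^{-x}$ below $1$.

### 1.2. A case example: two parity classes

The following heuristic, made rigorous in Section 4, explains the square of $\alpha$. Take $\sigma=1$ and $s\in\{0,R\}^d$ with $R$ large. Choose $d$ so that rounding $Y$ gives a wrong coordinate with a small probability $\alpha$. Divide the cube into two models according to the parity of the number of nonzero coordinates.

Least squares on the right model usually repairs a single error. It fails only when two coordinates conspire, which has probability roughly $\alpha^2$. A statistician who does not know the parity can do no better than rounding, and loses at least $R/2$ with probability about $\alpha$.

With $M$ classes the oracle's failure probability falls to roughly $\alpha^2/M$. Our main result says that no collection of estimators is essentially worse than this one.

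### 1.3. Earlier work

The available comparisons with the actual performance of estimators are of three kinds.

- **Sample splitting.** Aggregation theory [15] treats arbitrary estimators by computing them on a part of the data, or on a noisier copy. The benchmark is then their performance at a higher noise level, which can be unrelated to their performance on $Y$.

- **Structured estimators.** Splitting is unnecessary for linear projections (Leung and Barron [13]) and for affine estimators under suitable conditions (Bellec [4], Peng [16]). Bellec and Zhang [5] study selection among Lipschitz estimators by Stein's unbiased risk estimate.

- **Approximating models.** Baraud [2] and Baraud, Giraud and Huet [3] select among arbitrary estimators built on the same data. Their bounds contain the dimension of a model that approximates the estimator, as penalized least squares bounds do [7].

To our knowledge, none of this literature gives a logarithmic, dimension-free remainder for arbitrary estimators, or identifies the confidence level at which such a remainder becomes possible.

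The problem can also be read as turning a list of guesses into one guess. Zlatanov et al. [19] study the distortion of long lists in estimation. Pernice, Sprumont and Wootters [17] deduce unique decoding from list decoding for linear codes on symmetric channels, through a sharp threshold in the noise level. Here the parameter set is arbitrary and the noise level does not change.

Our construction borrows two ideas. The first is to test a hypothesis by running a reversible Markov chain from the data (Besag and Clifford [6]). The second is to invert a held-out likelihood ratio test (Wasserman, Ramdas and Balakrishnan [18]). The new ingredient is Proposition 2.3, which prevents two distant parameters from passing the resulting tests together. The rule is explicit, but we make no claim of computational efficiency. It loses a constant factor in the radius, and it depends on $\alpha$, necessarily so by Section 4.3.

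## 2. Resampling and a deterministic inequality

By scaling, we take $\sigma=1$ in this section and in the proofs of Theorems 3.1 and 4.1.

### 2.1. A validation sample for a putative mean

For $u>0$, set
$$\rho=e^{-u},\qquad \tau=\sqrt{1-\rho^2},\qquad \kappa=\frac{1-\rho}{\tau},$$
so that $\kappa^2=\tanh(u/2)\le u/2$. Given $t,y\in\mathbb R^d$, let $Q_{t,u}(y,\cdot)$ be the law of
$$y'=t+\rho(y-t)+\tau Z, \tag{2}$$
where $Z$ is standard Gaussian. This is the Ornstein–Uhlenbeck semigroup centered at $t$.

For a pair $(y,y')$ and for $t,g\in\mathbb R^d$, define
$$W=\frac{y-\rho y'}{1-\rho},\qquad 
\Lambda_u(t,g)=\frac{\kappa^2}{2}\Big(\|W-t\|^2-\|W-g\|^2\Big).$$
We omit the dependence of $\Lambda_u$ on $(y,y')$. Since $W$ does not involve $t$,
$$\Lambda_u(t,g)=\Lambda_u(t,t')+\Lambda_u(t',g). \tag{3}$$

**LEMMA 2.1.** — *Let $Y$ have law $\mathbb P_t$, and draw $Y'$ from $Q_{t,u}(Y,\cdot)$. Then $Y'$ has law $\mathbb P_t$. For every Borel map $g$, conditionally on $Y'$, the variable $\Lambda_u(t,g(Y'))$ is Gaussian with mean $-w/2$ and variance $w=\kappa^2\|g(Y')-t\|^2$.*

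*Proof.* — By (2),
$$Y'-t=\rho(Y-t)+\tau Z,\qquad \kappa(W-t)=\tau(Y-t)-\rho Z. \tag{4}$$
This is an orthogonal transformation of $(Y-t,Z)$, so these two vectors are independent and standard Gaussian. It remains to write
$$\Lambda_u(t,g)=\kappa^2\langle W-t,g-t\rangle-\kappa^2\|g-t\|^2/2 .\qquad\square$$

Thus, if $t$ is the true mean, $Y'$ is a training sample at the original noise level and $W$ is an independent validation sample.

### 2.2. Three test statistics

Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. For $x\ge 0$, set
$$\eta=\frac{\varepsilon}{11},\qquad 
\ell=\ell(x)=\frac{x+\log\big(180/(\alpha\eta^3)\big)}{1-5\eta},\qquad 
b=b(x)=\frac{\eta^2}{24}\,e^{-(1+\eta)\ell}. \tag{5}$$
Note that $\ell\ge3$.

The first statistic measures whether some estimator beats $t$ on the validation sample. With $\omega(z)=1/z$ for $z\ge1$ and $\omega(z)=0$ otherwise, let
$$A(t,y)=\sum_{m}e^{-x_m}\int_0^\infty\!\!\int 
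\omega\big(u\|\hat s_m(y')-t\|^2\big)\,e^{\Lambda_u(t,\hat s_m(y'))}\,Q_{t,u}(y,dy')\,\frac{du}{u}.$$

The other two are attached to a triple $(t,r,x)$ with $r\ge\sqrt{\ell(x)}$. Let
$$F=\{y':L_x(t,y')>r\}.$$
For $y'\notin F$, let $g(y')=\hat s_m(y')$, where $m$ is the first index such that $x_m\le x$ and $\|\hat s_m(y')-t\|\le r$. Put
$$G_u(y)=\{y'\notin F:\ \Lambda_u(t,g(y'))<-2\eta\ell\},\qquad u_*=\frac{\eta^2\ell}{3r^2},$$
and define
$$B(y)=\sup_{h>0}\frac1h\int_0^hQ_{t,u}(y,F)\,du,\qquad 
D(y)=\int_0^{u_*}Q_{t,u}\big(y,G_u(y)\big)\,\frac{du}{u}.$$
We call $(t,r,x)$ **stable at $y$** if $B(y)\le b$ and $D(y)\le b$. In words, after resampling around $t$, some estimator almost always falls near $t$ and validates almost as well as $t$.

**LEMMA 2.2.** — *For each such triple,*
$$\mathbb P_t[A(t,Y)>3/\alpha]\le\frac\alpha3,\qquad 
\mathbb P_t[B(Y)>b]\le\frac{\mathbb P_t(F)}{b},\qquad 
\mathbb P_t[D(Y)>b]\le\frac\alpha6 .$$

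*Proof.* — By Lemma 2.1, the exponential in $A$ has conditional mean one given $Y'$, and the law of $Y'$ does not depend on $u$. Hence
$$\mathbb E_tA(t,Y)=\sum_me^{-x_m}\,\mathbb E_t\int_0^\infty\omega\big(u\|\hat s_m(Y)-t\|^2\big)\frac{du}u\le1,$$
because the inner integral is $0$ or $1$. Markov's inequality gives the first bound.

The second bound is Hopf's maximal inequality, recalled in Lemma 5.1.

For the third, let $u\le u_*$. On $\{Y'\notin F\}$, the variance in Lemma 2.1 satisfies $w\le ur^2/2\le\eta\ell$. The Gaussian tail bound therefore gives
$$\mathbb E_t\,Q_{t,u}\big(Y,G_u(Y)\big)\le\exp\Big(-\frac{\eta^2\ell^2}{ur^2}\Big)=e^{-3\ell u_*/u}.$$
It follows that $\mathbb E_tD\le\int_{3\ell}^\infty z^{-1}e^{-z}dz\le e^{-3\ell}$. Finally, by (5),
$$e^{-3\ell}/b\le24\,\eta^{-2}e^{-\ell}\le\alpha/6.\qquad\square$$

None of these bounds pays for the number of scales $u$. This is what keeps the dimension and the diameter of the problem out of the final result.

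### 2.3. A stable point refutes its distant competitors

**PROPOSITION 2.3.** — *Let $(t',r,x)$ be stable at $y$. If*
$$\|y-t'\|\le\|y-t\|\qquad\text{and}\qquad\|t-t'\|>4r/\eta,$$
*then $A(t,y)>3/\alpha$.*

The idea is to resample around $t$ instead of $t'$. With $R=\|t-t'\|$, this change of measure costs about $uR^2/4$ on the logarithmic scale. If stability can pay for it, some estimator still falls near $t'$. That estimator then beats $t$ on the validation sample by the *same* amount $uR^2/4$. The equality of cost and gain produces the sharp exponent.

*Proof.* — Let $F,g,G_u,B,D$ refer to $(t',r,x)$. Set $v=t'-t$ and $R=\|v\|$. The first assumption means that
$$\langle y-t,v\rangle\ge R^2/2. \tag{6}$$
Let $u_0=4\ell/R^2$. Draw $u$ uniformly from $[u_0,(1+\eta)u_0]$, then draw $y'$ by (2), with center $t$. Denote this joint law by $\mathbf Q$. Let $\mathbf Q'$ be the corresponding law with center $t'$. Since $R>4r/\eta$ and $r^2\ge\ell$, we always have
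$$\ell\le uR^2/4\le(1+\eta)\ell,\qquad u\le u_*\le\eta. \tag{7}$$
Under $\mathbf Q$, the variable $\zeta=\langle Z,v\rangle/R$ is standard Gaussian. Hence the event $E=\{0\le\zeta\le\eta\}$ satisfies $\mathbf Q(E)\ge\eta/3$.

*The cost.* Changing the center from $t$ to $t'$ shifts the mean of $y'$ by $(1-\rho)v=\tau\kappa v$. Therefore, on $E$,
$$\frac{d\mathbf Q}{d\mathbf Q'}=\exp\Big(\frac{\kappa^2R^2}{2}-\kappa R\zeta\Big)\le e^{uR^2/4}\le e^{(1+\eta)\ell}. \tag{8}$$
Let $H=\{y'\in F\cup G_u(y)\}$. By stability and (7),
$$\mathbf Q'(H)\le\frac{1+\eta}{\eta}\big(B(y)+D(y)\big)\le\frac{4b}{\eta}.$$
With (8) and (5), this gives $\mathbf Q(E\cap H)\le\eta/6$, and so
$$\mathbf Q(E\setminus H)\ge\eta/6. \tag{9}$$

*The gain.* The second identity in (4) is algebraic, so it holds for our fixed $y$. It yields
$$\Lambda_u(t,t')=(1-\rho)\langle y-t,v\rangle-\frac{\kappa^2R^2}{2}-\rho\kappa R\zeta .$$
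We use (6), together with $1-\rho\ge u-u^2/2$ and $\kappa^2\le u/2$. We also have $\kappa R\le\sqrt{2(1+\eta)\ell}\le\ell$. On $E$ we obtain
$$\Lambda_u(t,t')\ge(1-u)\frac{uR^2}{4}-\eta\ell\ge(1-2\eta)\ell .$$
By (3) and the definition of $H$, it follows that on $E\setminus H$
$$\Lambda_u(t,g(y'))\ge(1-4\eta)\ell. \tag{10}$$

*Conclusion.* On $E\setminus H$ we have $\|g(y')-t'\|\le r\le R/44$. By (7),
$$1\le u\|g(y')-t\|^2\le5\ell,$$
so the corresponding factor $\omega$ is at least $1/(5\ell)$. Moreover, $g(y')$ is the value of an estimator whose weight satisfies $e^{-x_m}\ge e^{-x}$. Keep only this term in $A(t,y)$. On our interval, $du/u$ dominates $\eta/2$ times the uniform law. Thus (9), (10) and $\eta\ell<e^{\eta\ell}$ give
$$A(t,y)\ge\frac\eta2\cdot\frac\eta6\cdot\frac{e^{(1-4\eta)\ell-x}}{5\ell}
>\frac{\eta^3}{60}\,e^{(1-5\eta)\ell-x}=\frac3\alpha.\qquad\square$$

## 3. Selecting among arbitrary estimators

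### 3.1. The selection rule

Consider triples $(t,k,x)$, where $t\in\mathbb R^d$, $x$ is one of the weights, and $k\ge\sqrt{\ell(x)}$ is an integer. Such a triple is **accepted at $y$** if it is stable at $y$ and $A(t,y)\le3/\alpha$.

If $(t,k,x)$ and $(t',k',x')$ are both accepted, then
$$\|t-t'\|\le\frac4\eta\max(k,k'). \tag{11}$$
Indeed, Proposition 2.3 applies with whichever center is nearer to $y$ as the stable one.

Let $E_{k,m}$ be the set of points $y$ at which some accepted triple $(t,k,x)$ satisfies $\|\hat s_m(y)-t\|\le k$. Define $(\hat k,\hat m)$ as the lexicographically first pair such that $Y\in E_{\hat k,\hat m}$. If there is none, take any fixed index for $\hat m$.

The three statistics are Borel in $(t,y)$, since the supremum in $B$ may be restricted to rational $h$. Each $E_{k,m}$ is thus a projection of a Borel set, hence Lebesgue measurable. As $Y$ has a density, $\hat m$ has a Borel version which is valid under all the laws $\mathbb P_s$.

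### 3.2. The main theorem

**THEOREM 3.1.** — *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $Y=s+\sigma\xi$ with $\sigma$ known. Let $(\hat s_m)$ be any countable family of estimators, with weights satisfying (1), and let $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Then there is a selection rule $\hat m(Y)$ such that, for all $s\in\mathbb R^d$, $r\ge0$ and $x\ge0$, the condition*
$$\mathbb P_s\big[L_x(s,Y)>r\big]\le c_0\,\varepsilon^5\,\alpha^{2+\varepsilon}\,e^{-(1+\varepsilon)x} \tag{12}$$
*implies*
$$\mathbb P_s\left[\|\hat s_{\hat m}(Y)-s\|>\frac{C_0}{\varepsilon}\left(r+\sigma\sqrt{x+\log\frac{2}{\alpha\varepsilon}}\right)\right]\le\alpha. \tag{13}$$

*Proof.* — Condition (12) forces some weight to be at most $x$, and by (1) there are finitely many such weights. Replacing $x$ by the largest of them, we may assume that $x$ is a weight. Let $k=\lceil\max(r,\sqrt{\ell})\rceil$, and let $\delta$ be the left side of (12).

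Since $(1+\eta)/(1-5\eta)\le1+\varepsilon$, we get from (5)
$$\frac{\alpha b}{4}\ge\frac{\eta^2}{96}\Big(\frac{\eta^3}{180}\Big)^{1+\varepsilon}\alpha^{2+\varepsilon}e^{-(1+\varepsilon)x}.$$
The quantity $(\eta^3/180)^\varepsilon$ is bounded below by a positive absolute constant. Hence $c_0$ can be chosen so that (12) implies $\delta\le\alpha b/4$.

By Lemma 2.2, the triple $(s,k,x)$ is accepted and $L_x(s,Y)\le k$, outside an event of probability at most
$$\frac\alpha3+\frac\delta b+\frac\alpha6+\delta\le\alpha .$$
When both hold, $Y\in E_{k,m}$ for some $m$, so $\hat k\le k$. There is then an accepted triple $(t,\hat k,x')$ with $\|\hat s_{\hat m}(Y)-t\|\le\hat k$. By (11),
$$\|\hat s_{\hat m}(Y)-s\|\le(1+4/\eta)\,k .$$
Finally, $k\le r+2\sqrt\ell$, and $\ell$ is at most an absolute multiple of $x+\log(2/(\alpha\varepsilon))$. $\square$

### 3.3. Some choices of the weights

Below, $C$ denotes an absolute constant which may change from line to line. We begin with equal weights.

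**COROLLARY 3.2.** — *Given $M\ge2$ estimators, $\delta\in(0,1)$ and $\varepsilon\in(0,1]$, there is a rule $\hat m$ such that, for all $s$ and $r$ with $\mathbb P_s[\min_m\|\hat s_m-s\|>r]\le\delta$,*
$$\mathbb P_s\left[\|\hat s_{\hat m}-s\|>\frac{C_0}\varepsilon\Big(r+\sigma\sqrt{\log(2M/\delta)}\Big)\right]
\le C\varepsilon^{-5/2}\sqrt{M\delta}\,\Big(\frac M\delta\Big)^{\varepsilon/4}.$$

*Proof.* — Take $x_m=x=\log M$ and
$$\alpha=\Big(\frac{\delta M^{1+\varepsilon}}{c_0\varepsilon^5}\Big)^{1/(2+\varepsilon)}
=(c_0\varepsilon^5)^{-1/(2+\varepsilon)}\sqrt{M\delta}\,\Big(\frac M\delta\Big)^{\varepsilon/(4+2\varepsilon)}.$$
If $\alpha\ge1$ there is nothing to prove. Otherwise apply Theorem 3.1, noting that $\alpha\varepsilon\ge\delta$. $\square$

For instance, take $r=0$ and $\varepsilon=1/\lambda$, where $\lambda=\log(2M/\delta)$. Consider any code in $\mathbb R^d$ whose minimum distance exceeds $2C_0\sigma\lambda^{3/2}$. If it can be decoded into lists of size $M$ with maximal error probability $\delta$, then it can be decoded uniquely, at the same noise level, with maximal error probability at most $C\lambda^{5/2}\sqrt{M\delta}$.

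Unequal weights give a union bound for parameter sets.

**COROLLARY 3.3.** — *Let $(S_m)$ be countably many arbitrary subsets of $\mathbb R^d$. Suppose that*
$$\sup_{s\in S_m}\mathbb P_s[\|\hat s_m-s\|>r_m]\le\delta_m,\qquad 0<\delta_m<1.$$
*For $\varepsilon\in(0,1]$, put $\Sigma=\sum_m\delta_m^{1/(1+\varepsilon)}$. There is a rule $\hat m$ such that, for every $m$ and every $s\in S_m$,*
$$\mathbb P_s\left[\|\hat s_{\hat m}-s\|>\frac{C_0}\varepsilon\Big(r_m+\sigma\sqrt{\log(2/\delta_m)}\Big)\right]\le C\varepsilon^{-5/2}\sqrt\Sigma .$$

*Proof.* — Let $\alpha=(\Sigma/(c_0\varepsilon^5))^{1/2}$, which we may assume to be less than $1$. Take $e^{-x_m}=\delta_m^{1/(1+\varepsilon)}/\Sigma$. Since $\alpha\ge\Sigma$,
$$\delta_m=\Sigma^{1+\varepsilon}e^{-(1+\varepsilon)x_m}\le c_0\varepsilon^5\alpha^{2+\varepsilon}e^{-(1+\varepsilon)x_m}.$$
Thus (12) holds with $x=x_m$ and $r=r_m$. As $\alpha\varepsilon\ge\Sigma$, we have $x_m+\log(2/(\alpha\varepsilon))\le\log(2/\delta_m)$. $\square$

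Nothing is assumed here about the behavior of $\hat s_m$ outside $S_m$.

REMARK 1. — Any concentration inequality for the oracle's loss now gives a model selection theorem. For example, suppose that all the $\hat s_m$ are $K$-Lipschitz, as least squares estimators on closed convex models are with $K=1$. Then $L_x(s,\cdot)$ is $K$-Lipschitz whenever it is finite. Gaussian concentration [14, inequality (11)] gives
$$\mathbb P_s\big[L_x>\mathbb E_sL_x+K\sigma\sqrt{2z}\,\big]\le e^{-z}.$$
Theorem 3.1 with $\varepsilon=1$ then shows that, with probability at least $1-\alpha$,
$$\|\hat s_{\hat m}-s\|\le C\inf_{x\ge0}\Big\{\mathbb E_sL_x(s,Y)+(1+K)\,\sigma\sqrt{x+\log(2/\alpha)}\Big\}.$$

### 3.4. A risk bound

The square in (12) doubles the order of the moment required of the oracle.

**COROLLARY 3.4.** — *Given $M\ge2$ estimators, $q>4$ and $r_0>0$, there is a rule $\hat m$, depending on $q$ and $r_0$, such that for every $s$,*
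$$\mathbb E_s\min_m\|\hat s_m-s\|^q\le r_0^q\quad\Longrightarrow\quad 
\mathbb E_s\|\hat s_{\hat m}-s\|^2\le C_q\big(\sqrt M\,r_0^2+\sigma^2\log M\big).$$

*Proof.* — Take $\varepsilon=\min(1,q/4-1)$ and $x_m=\log M$. For $j\ge1$, let $\tilde s_j$ be the estimator selected by Theorem 3.1 with $\alpha=2^{-j}$. Let $\delta_j$ be the right side of (12) for this $\alpha$ and $x=\log M$. By Markov's inequality, (12) holds with $r=r_0\delta_j^{-1/q}$.

Let $R_j$ be the resulting radius in (13). The sequence $(R_j)$ is known and increasing. Since $q\ge4(1+\varepsilon)$,
$$R_j^2\le C_q\big(\sqrt M\,r_0^2\,2^{\gamma j}+\sigma^2(j+\log M)\big),\qquad \gamma=\frac{2(2+\varepsilon)}{q}<1 .$$

Following Lepski [12], let $\hat\jmath$ be the first $j$ such that $\|\tilde s_j-\tilde s_k\|\le R_j+R_k$ for all $k>j$, or $1$ if there is none. We select $\tilde s_{\hat\jmath}$.

Let $J$ be the first $j$ such that $\|\tilde s_k-s\|\le R_k$ for all $k\ge j$. Then $\mathbb P_s[J>j]\le2^{1-j}$ and $\hat\jmath\le J$. Hence $\|\tilde s_{\hat\jmath}-s\|\le3R_J$, and the risk is at most $36\sum_j2^{-j}R_j^2$. $\square$

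## 4. Lower bounds

### 4.1. The two exponents are optimal

We return to the cube of Section 1.2, with $\sigma=1$. The proof uses random parity checks and Gallager's fractional moment bound [8]. Closely related moment computations occur in Arıkan's work on guessing [1].

**THEOREM 4.1.** — *Let $M\ge2$, $R\ge4$, $d\ge1$ and $\varepsilon\in(0,1/2]$. Set*
$$p=d\,\mathbb P[\xi_1>R/2],\qquad \mu=4p/\varepsilon .$$
*The cube $\Theta=\{0,R\}^d$ can be partitioned into at most $M$ models $S_m$ whose least squares estimators satisfy*
$$\mathbb P_s[\hat s_m\ne s]\le3e^{3\mu}\Big(\frac{3\mu^2}{M}\Big)^{1-\varepsilon}\qquad\text{for all }m\text{ and all }s\in S_m. \tag{14}$$
*On the other hand, every estimator $\tilde s$ satisfies*
$$\max_{s\in\Theta}\mathbb P_s\big[\|\tilde s-s\|\ge R/2\big]\ge1-e^{-p}. \tag{15}$$

*Proof.* — The open balls of radius $R/2$ around the points of $\Theta$ are disjoint. Under the uniform prior, the best guess of $s$ is obtained by rounding each coordinate. It is right with probability $(1-p/d)^d\le e^{-p}$. This proves (15).

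Let $2^k$ be the largest power of two not exceeding $M$, so that $2^k-1\ge M/3$. Given nonzero vectors $a_1,\dots,a_d\in\mathbb F_2^k$, take as models the nonempty sets
$$S_m=\Big\{Rz:\ z\in\{0,1\}^d,\ \sum_iz_ia_i=m\Big\},\qquad m\in\mathbb F_2^k .$$
Let $s^I$ be obtained from $s$ by switching the coordinates in $I$. Then
$$\tfrac12\big(\|Y-s\|^2-\|Y-s^I\|^2\big)=\sum_{i\in I}X_i,$$
where, under $\mathbb P_s$, the $X_i$ are independent with law $\mathcal N(-R^2/2,R^2)$.

For $s\in S_m$, the event $\hat s_m\neq s$ requires a nonempty set $I$ with $\sum_Ia_i=0$ and $\sum_IX_i\ge0$. The probability that such a set exists does not depend on $s$. Choose the $a_i$ independently and uniformly among the nonzero vectors. The relation $\sum_Ia_i=0$ is impossible if $|I|=1$, and has probability at most $3/M$ if $|I|\ge2$. Put
$$N=\#\Big\{I:\ |I|\ge2,\ \sum_{i\in I}X_i\ge0\Big\},\qquad\theta=1-\varepsilon .$$
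By averaging, for some choice of the $a_i$ the left side of (14) is always at most
$$\mathbb E\min(1,3N/M)\le(3/M)^\theta\,\mathbb EN^\theta. \tag{16}$$

The density of $X_i$ is $f(z)=f(0)\exp(-z/2-z^2/(2R^2))$. Hence
$$\mathbb P[X_i>0]\ge f(0)(2-8/R^2)\ge f(0),$$
and therefore $d\,f(z)\le p\,e^{-z/2}$ for all $z$.

Let $\beta=1/(2-\varepsilon)$, and set
$$w_i^+=e^{\beta X_i}\mathbb 1_{X_i>0},\qquad w_i^-=e^{\beta X_i}\mathbb 1_{X_i\le0}.$$
Since $\beta-1/2=1/2-\beta\theta\ge\varepsilon/4$, integration gives
$$d\,\mathbb E(w_1^+)^\theta\le\mu,\qquad d\,\mathbb Ew_1^-\le\mu .$$
Bounding each indicator in $N$ by $\prod_{i\in I}(w_i^++w_i^-)$ and expanding, we find
$$N\le\sum_J\ \prod_{i\in J}w_i^+\sum_{\substack{K\cap J=\emptyset\\ |K|\ge2-|J|}}\ \prod_{i\in K}w_i^- .$$
Apply the subadditivity of $z\mapsto z^\theta$ to the outer sum. Then use independence, and Jensen's inequality for the inner sum. This gives
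$$\mathbb EN^\theta\le\sum_{j\ge0}\frac{\mu^j}{j!}\Big(\sum_{l\ge(2-j)_+}\frac{\mu^l}{l!}\Big)^\theta
\le(\mu^2e^\mu)^\theta+\mu(\mu e^\mu)^\theta+\mu^2e^{2\mu}.$$
Both $\mu^\varepsilon$ and $\mu^{2\varepsilon}$ are at most $e^\mu$, so the right side is at most $3\mu^{2\theta}e^{3\mu}$. Inserting this in (16) proves (14). $\square$

In this example the oracle's radius is $r=0$. The separation $R$ can be made arbitrarily large while $d$ is adjusted to keep $p$ near any prescribed value. Two consequences follow.

- **Neither exponent in (12) can be lowered.** For $\alpha\le1/2$, take $p\in[2\alpha,3\alpha]$. The oracle fails with probability at most $C_\varepsilon(\alpha^2/M)^{1-\varepsilon}$. Yet every estimator loses at least $R/2$ with probability greater than $\alpha$, for some $s$. Let $\alpha\to0$ with $M=2$, or $M\to\infty$ with $\alpha$ fixed. We see that the right side of (12) cannot be replaced by $c\,\alpha^{\gamma_1}e^{-\gamma_2x}$ if $\gamma_1<2$ or $\gamma_2<1$. This remains true if the radius in (13) is replaced by any finite function of $r,\sigma,x,\alpha$.

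- **There is a transition at $1/M$.** Suppose that the oracle among $M$ estimators fails with probability at most $M^{-\gamma}$, and let $M\to\infty$. If $\gamma>1$, Corollary 3.2 gives accuracy $C_\gamma(r+\sigma\sqrt{\log M})$ with probability tending to one. If $\gamma<1$, take $\varepsilon<1-\gamma$ and let $p\to\infty$ slowly in Theorem 4.1. Then the worst-case failure probability of every estimator tends to one, at an arbitrarily large radius.

### 4.2. The fourth moment is critical

**COROLLARY 4.2.** — *Let $0<q<4$ and $\sigma=1$. There is a constant $C_q$ such that, for every $T>0$, one can find a dimension $d$ and two finite models $S_0,S_1$ whose least squares estimators satisfy*
$$\max_{m}\max_{s\in S_m}\mathbb E_s\|\hat s_m-s\|^q\le C_q,\qquad\text{while}\qquad 
\inf_{\tilde s}\max_{s\in S_0\cup S_1}\mathbb E_s\|\tilde s-s\|^2\ge T .$$

*Proof.* — Take $M=2$ in the preceding construction, so that the models are the parity classes. Fix $\varepsilon\le1/2$ with $q<4(1-\varepsilon)$, and suppose that $p\le1$.

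Least squares on a parity class rounds $Y$ and then switches at most one coordinate. Thus, for $s\in S_m$, we have $\|\hat s_m-s\|^2\le R^2(V+1)$, where the number $V$ of rounding errors is binomial with mean $p$. Since $(V+1)^2\le4+5V(V-1)$, inequality (14) gives
$$\mathbb E_s\|\hat s_m-s\|^q\le R^q\big(4\,\mathbb P_s[\hat s_m\ne s]+5p^2\big)\le C_\varepsilon R^qp^{2-2\varepsilon}.$$
For large $R$, choose $d$ so that $p$ is within a factor two of $R^{-q/(2-2\varepsilon)}$. The last expression then stays bounded. By (15), the minimax risk is at least $R^2(1-e^{-p})/4$, which tends to infinity with $R$. $\square$

The case $q=2$ shows that an oracle defined by its quadratic risk alone cannot be mimicked in a dimension-free way, even with two models. We do not settle the case $q=4$.

### 4.3. The rule must depend on the confidence level

For fixed $\varepsilon$, no single rule can in general satisfy Theorem 3.1 for all $\alpha$. Take $\sigma=1$, equal weights, and least squares on the two models $\{0\}$ and $\{Re_1,\dots,Re_d\}$. Here $(e_i)$ is the canonical basis and $R=\sqrt{2\log d}+K$. On the second model the error probability is at most $2e^{-K^2/8}$. Fix $K$ so large that (12) holds there with $r=0$ and $\alpha=1/4$, and let $d\to\infty$.

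Suppose that one estimator $\tilde s$ works at all levels. The events $\Omega_i=\{\|\tilde s-Re_i\|<R/2\}$ are disjoint, and (13) gives $\mathbb P_{Re_i}(\Omega_i)\ge3/4$ for large $d$. At $s=0$, condition (12) holds with $r=0$ for every $\alpha$. Hence $\sum_i\mathbb P_0(\Omega_i)\le e^{-cR^2}$ for some $c>0$ and all large $d$.

On $\{Y_i\le R+1\}$, the likelihood ratio $d\mathbb P_{Re_i}/d\mathbb P_0$ is at most $e^{R^2/2+R}$. Therefore
$$\frac34\le\frac1d\sum_i\mathbb P_{Re_i}(\Omega_i)\le\mathbb P[\xi_1>1]+\frac{e^{R^2/2+R-cR^2}}{d}.$$
Since $R^2/2-\log d=O(R)$, the last term tends to zero. This is a contradiction.

## 5. Appendix

The following form of Hopf's maximal inequality [10] is classical (see also [11]). We include Garsia's short proof [9].

**LEMMA 5.1.** — *For every Borel set $F$ and every $b>0$,*
$$\mathbb P_t\Big[\sup_{h>0}\frac1h\int_0^hQ_{t,u}(Y,F)\,du>b\Big]\le\frac{\mathbb P_t(F)}b .$$

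*Proof.* — Let $T=Q_{t,1/k}$, a Markov operator preserving $\mathbb P_t$. Put $\varphi=\mathbb 1_F-b$ and
$$U_n=\max_{0\le i\le n}\sum_{0\le j<i}T^j\varphi\ \ge0 .$$
On $\{U_n>0\}$ we have $U_n\le\varphi+TU_n$. Consequently,
$$\mathbb E_t[\varphi\,\mathbb 1_{U_n>0}]\ge\mathbb E_tU_n-\mathbb E_tTU_n=0,$$
so $b\,\mathbb P_t[U_n>0]\le\mathbb P_t(F)$. Letting $n\to\infty$, the event
$$\Gamma_k=\Big\{\sup_{n\ge1}\frac1n\sum_{0\le j<n}T^j\mathbb 1_F>b\Big\}$$
has probability at most $\mathbb P_t(F)/b$.

For each $y$, the function $u\mapsto Q_{t,u}(y,F)$ is bounded and continuous on $(0,\infty)$, so its Riemann sums converge on bounded intervals. The event in the statement is therefore contained in $\liminf_k\Gamma_k$. Fatou's lemma completes the proof. $\square$
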